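# Towards a Simpler Understanding of Ensemble on Multi-View Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Li showed that on "multi-view" data, a two-layer convolutional network trained by gradient descent fits its training set but misclassifies half of the rare single-view test inputs. The average of a few such networks classifies almost all of these inputs correctly. We give a short, self-contained proof of this separation over the parameter range of their formal theorems, keeping Gaussian noise, feature noise and memorization.

The proof compares two numbers: the *price* of making a weight large, and the training error that its class accumulates. The new step bounds this error for all classes at once by following only the currently weakest class. A single inequality then shows that foreign features, losing views and losing neurons all stay small.

# 1 Introduction

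Averaging networks that differ only in their random seeds is a reliable way to gain test accuracy. Allen-Zhu and Li [1] explained this in a model where each class has two features, or *views*. A single network learns one view per class, selected by its initialization, and memorizes the few training samples in which that view is faint. Different seeds select different views, so the ensemble sees both.

Their analysis has become a basis for later work, for instance on semi-supervised learning [5] and data augmentation [6]. It is also long. It maintains a nine-part induction hypothesis through six main lemmas and many supporting claims.

The closest simplification we know is due to Chidambaram, Wang, Wu and Ge [3]. They show that only one view is learned in a model without Gaussian noise or single-view data, so their result involves neither memorization nor a gap in test error. Shen, Bubeck and Gunasekar [8] treat a binary variant with one view per sample. We know of no shorter proof for the original model.

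> **The question:** Is there a short reason why a single network never learns its second view, even when it trains long enough to memorize the data?

## 1.1 Our Results at a High Level

Let $\mu$ be the fraction of single-view data. We prove the main theorem of [1] for a single model, and derive the ensemble theorem from it, in the general form of [1, Appendix D].

- (Single model): gradient descent reaches zero training error, and its test error is $(\frac12\pm o(1))\mu$.
- (Ensemble): the average of polylogarithmically many independently trained models has superpolynomially small test error.

We use no lemma of [1]. The outside tools are standard Gaussian and Chernoff bounds, and the fact that a small gradient step does not increase a smooth function. The two distillation theorems of [1] concern different training algorithms and are not reproved here.

# 2 Our Methodology and Intuition

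## 2.1 Prices and Budgets

Let $k$ be the number of classes and $\phi$ the activation. The correlation $a$ between a neuron and a feature obeys roughly $\dot a=\theta(t)\phi'(a)$, where $\theta$ is proportional to the training error on the neuron's class. So $a$ becomes large when the *budget* $\int\theta\,dt$ reaches the *price* $\int_{a(0)}dz/\phi'(z)$. Prices are of order $k$, up to logarithms.

In each class, a few neuron–feature pairs reach their price first. All other pairs stay small, provided the class afterwards accumulates much less error than one price. The late error summed over all classes is $\widetilde O(k)$, as in [1, Claim C.14]. This is as large as a price, so we need to show that no single class receives much of it.

For this we follow the weakest class. Its error is nearly the largest. It is also rarely predicted by mistake, so little gradient pushes it down. Hence the minimum class strength rises at a rate governed by the *maximum* class error. Since strengths never exceed $O(\log k)$, every class has a small budget.

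## 2.2 Relation to Earlier Techniques

| Step | In [1] | Here |
|---|---|---|
| Induction hypothesis | nine items | four items |
| Comparing growth rates | Lemma C.19, Claim C.20 | a tangent-line inequality (Lemma A.1) |
| Foreign features, losing views, losing neurons | Lemmas C.22–C.24, three stages each | one computation (Section B.3) |
| Memorization | Claims C.12–C.13, polylogarithmically many stages | Lemma A.1 again |
| Multi-view error | Claims C.14–C.17 | Lemmas B.4–B.5 |

The learning mechanism is Allen-Zhu and Li's. We also adapt several of their arguments: summing growth over classes (their Claim C.15), using extremal samples (C.16), capping strengths (C.18, C.21), and the Gaussian estimates (G.1, G.2).

Tracking expansion coefficients of fixed sign follows the signal–noise decomposition of Cao, Chen, Belkin and Gu [2]. The price is ordinary separation of variables. Activation thresholds for accumulated gradient appear in Pesme and Flammarion [7] and Kunin et al. [4].

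Our contribution is the weakest-class argument, and the reduction of the staged analysis to one budget per class.

# 3 Problem Setup

## 3.1 Data Distribution and Notations

Throughout, $k$ is sufficiently large and $\lambda=\log k$. "W.h.p." means with probability $1-e^{-\Omega(\lambda^2)}$, and $\widetilde O,\widetilde\Omega$ hide powers of $\lambda$. Class $i\in[k]$ owns two features, $\mathcal V_i=\{v_{i,1},v_{i,2}\}$. All other features are *foreign* to $i$. The $2k$ features are orthonormal in $\mathbb R^d$.

**Definition 3.1** (data, following [1]). A sample consists of a uniform label $y\in[k]$ and patches $X=(x_1,\dots,x_P)$. It contains both features in $\mathcal V_y$, and each foreign feature independently with probability $s/k$.

Each feature $v$ that is present is *carried* by a set $\mathcal P_v$ of $C_p=O(1)$ patches. These sets are disjoint, and the remaining patches are *background*. With independent $\xi_p\sim\mathcal N(0,I/d)$,

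$$x_p=\begin{cases}z_pv+\sum_{v'}\alpha_{p,v'}v'+\beta\,\xi_p&\text{if }p\in\mathcal P_v,\\ \sum_{v'}\alpha_{p,v'}v'+\gamma k\,\xi_p&\text{if }p\text{ is background,}\end{cases}$$

where $z_p\ge0$ and $\alpha_{p,v'}\in[0,\gamma]$. Put $Z_v=\sum_{p\in\mathcal P_v}z_p$, which is $0$ if $v$ is absent.

- In the *multi-view* distribution $\mathcal D_m$, both $v\in\mathcal V_y$ have $Z_v\in[1,O(1)]$. The foreign features present have $Z_v\in[\Omega(1),0.4]$.
- In the *single-view* distribution $\mathcal D_s$, a uniformly chosen *strong* view in $\mathcal V_y$ has $Z_v\in[1,O(1)]$. The other, *weak*, view has $Z_v\in[\rho,O(\rho)]$. The foreign features present have $Z_v\in[\Omega(\Gamma),\Gamma]$.

A *pattern* $\tau$ is a nonempty subset of some $\mathcal V_j$, and $\omega_\tau=(s/k)^{|\tau|}$. A multi-view sample is *tight* for a foreign pattern $\tau$ if $Z_v\le1+1/\lambda$ on $\mathcal V_y$ and $Z_v\ge0.4-1/\lambda$ on $\tau$. The *closeness* condition requires that, given $y$ and the presence of $\tau$, this has probability $\widetilde\Omega(1)$. The positions and coefficients are otherwise arbitrary.

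Let $\mathcal D=(1-\mu)\mathcal D_m+\mu\mathcal D_s$ with $\mu=1/\mathsf{poly}(k)$. The training set has $N$ independent samples $(X_n,y_n)$. We condition on their split into multi-view indices $\mathcal Z_m$ and single-view indices $\mathcal Z_s$, and write $N_s=|\mathcal Z_s|$.

## 3.2 Learner Network

The smoothed ReLU $\phi$ is given by $\phi(0)=0$ and $\phi'(z)=\min\{1,([z]^+/\varrho)^{q-1}\}$, where $[z]^+=\max\{z,0\}$. Note that $[z]^+-\varrho\le\phi(z)\le[z]^+$. The network and its loss are

$$F_i(X)=\sum_{r\in[m]}\sum_{p\in[P]}\phi(\langle w_{i,r},x_p\rangle),\qquad \mathbf{logit}_i=\frac{e^{F_i}}{\sum_je^{F_j}},\qquad L=-\frac1N\sum_n\log\mathbf{logit}_{y_n}(X_n).$$

The weights start as independent $\mathcal N(0,\sigma_0^2I)$ vectors. We run $T$ steps of gradient descent with step size $\eta$, and put $H=\eta T$.

The following is [1, Parameter C.1], with the order of the constants made explicit.

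**Parameter 3.2.** Fix an integer $q\ge3$, any constant $c>0$, and then a sufficiently large constant $C$.

- $\sigma_0^{q-2}=1/k$, $\ \gamma\le\lambda^c\sigma_0/k$, $\ \gamma^qk^{q-1}mP\le\lambda^c$, and $P\le k^c$.
- $\varrho,\beta,\Gamma$ are inverse polylogarithmic and at most $\lambda^{-C}$. Also $m\ge\lambda^C$ and $\lambda^C\le s\le k^{0.2}$.
- $\rho^{q-1}\ge1/k$ and $N_s\le k^2\rho^{q-1}/s$. Each of $\rho$, $\rho N_s/k$ and $ms\sigma_0^q$ is $\widetilde o(1)$.
- $\eta\le k^{-C}$, $\ N\ge k^C(N_s+1)$, $\ k^CN\le H\le\mathsf{poly}(k)$, and $\sqrt d\ge k^CH$.

Here $\widetilde o(1)$ means at most $\lambda^{-C'}$, where the constant $C'$ is chosen last so as to dominate the $\widetilde O(1)$ factors in the proof.

**Example.** One may take $q=4$, $P=k^2$, $\gamma=k^{-1.5}$, $\rho=k^{-0.01}$, $m\le k$ and $N_s\le k$.

*Remark 3.3.* In [1], closeness is worded in terms of marginals and used jointly, in the proof of Claim C.16. Definition 3.1 states the joint reading. The smallness of $\rho$ is used there to derive (D.2). The illustrative pair $\rho=k^{-0.01}$, $N_s\approx k^{1.2}$ from the main text of [1] violates that paper's formal requirement $N_s\le\widetilde o(k/\rho)$, and neither proof covers it.

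# 4 Main Theorems and Explanations

For a class $i$ and any feature $v$, let

$$S_{i,v}=\frac1N\sum_{n\in\mathcal Z_m:\,y_n=i}\ \sum_{p\in\mathcal P_v(X_n)}z_p^q .$$

For $v\in\mathcal V_i$, let $g_v=\max_r\langle w_{i,r},v\rangle$ at initialization. The *winning set* $\mathcal M$ of [1] contains $v$ if its score $g_vS_{i,v}^{1/(q-2)}$ is at least $1+\log^{-2}m$ times the score of the other view of class $i$.

The *margin* of $F$ on $(X,y)$ is $F_y(X)-\max_{j\ne y}F_j(X)$.

**Theorem 1** (single model). *Under Parameter 3.2, w.h.p. the network after $T$ steps satisfies the following.*

- *(training) Every training sample has margin at least $\log k$.*
- *(multi-view testing) A sample from $\mathcal D_m$ has margin at least $\frac12\log k$ w.h.p.*
- *(single-view testing) A sample from $\mathcal D_s$ has margin at least $\frac12\log k$ with probability $\frac12\pm o(1)$, and margin at most $-\widetilde\Omega(1)$ with probability $\frac12\pm o(1)$.*
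- *(weights) We have $|\mathcal M|\ge(1-o(1))k$. If $v_{i,\ell}\in\mathcal M$, then $\langle w_{i,r},v_{i,3-\ell}\rangle\le2\lambda^5\sigma_0$ for all $r$. For all $i,j$, the sums $\Psi_i=\sum_r\sum_{v\in\mathcal V_i}[\langle w_{i,r},v\rangle-2\lambda^5\sigma_0]^+$ obey*
$$0.4\Psi_j+\tfrac12\log k\le\Psi_i\le O(\log k).$$

*In particular, the test error on $\mathcal D$ lies in $[0.49\mu,0.51\mu]$.*

In [1] the last inequality is stated without the threshold $2\lambda^5\sigma_0$. The two sums differ by $\widetilde O(m\sigma_0)$, which that statement takes to be negligible.

**Theorem 2** (ensemble). *There is a constant $C_0$ with the following property. Under Parameter 3.2, let $m\le\mathsf{polylog}(k)$, $\Gamma\le m^{-C_0}$ and $m^{C_0}\le K\le\mathsf{poly}(k)$. Let $G$ be the average of $K$ networks trained on the same data from independent initializations. Then w.h.p.:*

- *(training and multi-view testing) $G$ satisfies the first two items of Theorem 1.*
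- *(single-view testing) A sample from $\mathcal D_s$ has margin $\widetilde\Omega(1)$ under $G$ w.h.p.*

*In particular, the test error of $G$ is $e^{-\Omega(\log^2k)}\le0.001\mu$.*

The requirements that $K$ and $1/\Gamma$ exceed a power of $m$ are those of [1, Section D.2].

**Roadmap.** Appendix A sets up the induction and Appendix B carries it out. Appendix C derives both theorems. Appendix D verifies the facts about the random data and initialization.

# 5 Discussion

The second view is missed because its class runs out of training error before the view's price is paid. Memorization takes a long time, but single-view samples are rare and add little to the budget.

The condition $\rho N_s/k=\widetilde o(1)$ is used only once, to keep class strengths at $O(\log k)$. We do not know whether it can be removed.

# Appendix: Complete Proofs

## A Proof Plan and Induction Hypothesis

Time $t\in[0,H]$ runs over multiples of $\eta$. We write
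$$\dot f(t)=\frac{f(t+\eta)-f(t)}{\eta},\qquad \int_{t_1}^{t_2}f=\eta\sum_{t_1\le t<t_2}f(t).$$
This is only notation, and no continuous-time limit is taken. Set

$$\delta=\lambda^{-3},\qquad\kappa=\lambda^{-q-2},\qquad B=k\varrho^{q-1},\qquad u=\phi'(\sigma_0)=\sigma_0/B .$$

We often use $1/k\le\sigma_0\le k^{-\Omega(1)}\rho$ and $m\le k^3$, which follow from Parameter 3.2.

**Prices.** Let $\bar a=\max\{a,\sigma_0\}$, and define the price by the ordinary integral $\Pi(a)=\int_{\bar a}^{\lambda^2}dz/\phi'(z)$. For $a\le\varrho$,

$$\Pi(a)=\frac{B}{q-2}\Big(\frac{\sigma_0}{\bar a}\Big)^{q-2}\pm O(\lambda^2).\tag{A.1}$$

**Lemma A.1** (price). *Let $a(t)$ and $\theta(t)\ge0$ be sequences.*

*(a) If $\dot a\le\theta\,\phi'(\bar a)$, then $\Pi(a(t))\ge\Pi(a(0))-\int_0^t\theta$.*

*(b) If $a(0)\ge\sigma_0$, $\theta\le1$ and $\dot a\ge\theta\,\phi'(a)$, then $\Pi(a(t))\le\Pi(a(0))-(1-\kappa)\int_0^t\theta$.*

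*Proof.* On $[\sigma_0,\infty)$, $\Pi$ is convex and decreasing with derivative $-1/\phi'$. In (a), one step raises $\bar a$ by at most $\eta\theta\phi'(\bar a)$. By the tangent-line inequality, it lowers $\Pi$ by at most $\eta\theta$.

In (b), we have $\phi'(a)\le a/\varrho$. So between $a$ and $a+\eta\theta\phi'(a)$, the function $\phi'$ grows by a factor of at most $(1+\eta/\varrho)^{q-1}\le1+\kappa$. Hence $\Pi$ drops by at least $\eta\theta/(1+\kappa)$. ∎

**The good event.** From now on we assume the following event, whose probability is bounded in Appendix D.

**Proposition A.2.** *W.h.p. the following hold.*

*(a) Each training sample has between $1$ and $3s$ foreign features. Each label $y$ has $\Theta(N/k)$ multi-view samples and $O(N_s/k+\lambda^2)$ single-view samples. For each pattern $\tau$ foreign to $y$, $\Theta(\omega_\tau N/k)$ of the multi-view samples contain $\tau$, and $\widetilde\Omega(\omega_\tau N/k)$ are tight for it.*

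*(b) The Gram matrix of the features and the noise vectors $\xi_{n,p}$ is entrywise within $\lambda/\sqrt d$ of the identity. Each initial weight has norm at most $2\sigma_0\sqrt d$, and its inner product with each of these vectors is at most $\lambda\sigma_0$ in absolute value.*

*(c) For each $v\in\mathcal V_i$, we have $g_v\ge2\sigma_0$, and only $O(\lambda^2)$ neurons $r$ have $\langle w_{i,r}(0),v\rangle\ge(1-4\delta)g_v$. Moreover, $|\mathcal M|\ge(1-o(1))k$.*

By (a), $S_{i,v}=\Theta(1/k)$ for $v\in\mathcal V_i$, and $S_{i,v}=\Theta(s/k^2)$ for foreign $v$.

**Coordinates.** Let $e_{n,i}=\mathbb 1_{y_n=i}-\mathbf{logit}_i(X_n)$. The *error* of sample $n$ is $\epsilon_n=e_{n,y_n}$, and $|e_{n,i}|\le\epsilon_n$ for all $i$.

Fix a neuron $w=w_{i,r}$, whose indices we usually suppress, and write $\phi'_{n,p}=\phi'(\langle w,x_{n,p}\rangle)$. Gradient descent gives

$$w(t)=w(0)+\sum_{n,p}J_{n,p}(t)\,x_{n,p},\qquad J_{n,p}(t)=\frac1N\int_0^te_{n,i}\,\phi'_{n,p}.$$

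Thus $J_{n,p}$ starts at $0$. It is nondecreasing if $y_n=i$ and nonincreasing otherwise. Collecting the terms along a feature $v$, define $a_v$ by $a_v(0)=\langle w(0),v\rangle$ and

$$\dot a_v=\frac1N\sum_ne_{n,i}V_{n,v},\qquad V_{n,v}=\sum_{p\in\mathcal P_v(X_n)}z_p\phi'_{n,p}+\sum_{p\in[P]}\alpha_{p,v}\phi'_{n,p}\ \ge0.\tag{A.2}$$

The coefficients of a patch sum to $O(1)$, and $\sum_{n,p}|J_{n,p}|\le PH$. Since $PH\lambda/\sqrt d=o(\sigma_0^2)$, Proposition A.2(b) gives

$$\langle w,v\rangle=a_v\pm\sigma_0^2,\qquad\langle w,\xi_{n,p}\rangle=\beta_pJ_{n,p}\pm2\lambda\sigma_0,\qquad\|w\|\le3\sigma_0\sqrt d,\tag{A.3}$$

where $\beta_p\in\{\beta,\gamma k\}$ is the noise scale of the patch. One step changes each $a_v$ and $J_{n,p}$ by at most $O(\eta P)\le\sigma_0^2$.

**Contenders.** In class $i$, give each pair $(r,v)$ the *finishing time* $\Pi(a_{i,r,v}(0))/S_{i,v}$. Foreign features take part too. Let $D_i$ be the least finishing time. A pair is a *contender* if its finishing time is at most $(1+3\delta)D_i$. Put
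$$t_i=(1+\delta)D_i,\qquad T_0=\max_it_i.$$
Equation (A.1) and Proposition A.2 give the following facts.

- Every initial price lies between $\Omega(B\lambda^{2-q})$ and $O(B)$. So $D_i=\widetilde\Omega(k^2)$ and $T_0=O(kB)$, and no contender uses a foreign feature.
- A contender has $a_v(0)\ge(1-4\delta)g_v\ge\sigma_0$. So each class has $O(\lambda^2)$ contenders.
- If $v\in\mathcal M$, all contenders of its class use $v$, because $\log^{-2}m\gg\delta$.

A patch is *live* for neuron $(i,r)$ if it carries a feature $v$ such that $(r,v)$ is a contender of class $i$. For $v\in\mathcal V_i$ and a pattern $\tau$, define the *strengths*

$$\Phi_v=\sum_{r:\,(r,v)\text{ contender}}[a_{i,r,v}]^+,\qquad\Phi_\tau=\sum_{v\in\tau}\Phi_v,\qquad\Phi_i=\Phi_{\mathcal V_i}.$$

Let $\Lambda_i$ be the largest $a_{i,r,v}$ among the contenders of class $i$. A contender attaining it is a *leader*.

**Induction Hypothesis A.3.** *For every neuron $(i,r)$, feature $v$, sample $n$ and patch $p$:*

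*(a) $a_v\ge-\sqrt{\sigma_0}$. Also $a_v\le\lambda^5\sigma_0$, unless $(r,v)$ is a contender.*

*(b) $|J_{n,p}|\le\sigma_0$, unless $n\in\mathcal Z_s$ and $p$ is live.*

*(c) $\Phi_v\le20\log H$.*

*(d) $e^{\Phi_i}\le k^2\varrho$ if $t\le T_0$.*

**Intuition.** Only contenders learn features, only single-view samples are memorized, and strengths remain $O(\lambda)$.

## B Technical Proofs

The hypothesis holds at time $0$. In this appendix we assume it at all times before some $t^*\le H$, and prove it at $t^*$. Pointwise statements refer to times before $t^*$, and **all time integrals are cut off at $t^*$**. Since steps are small, the strengths are still $O(\lambda)$ at $t^*$.

### B.1 Gradient Calculations and Function Approximation

**Claim B.1.** *For every neuron $w=w_{i,r}$ and sample $n$:*

*(a) A patch carrying $v$ has $\langle w,x_{n,p}\rangle=z_pa_v+\beta^2J_{n,p}\pm O(\kappa\sigma_0)$. A background patch has $\langle w,x_{n,p}\rangle\le O(\lambda^5\gamma k\sigma_0)$.*

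*(b) The second sum in $V_{n,v}$ is at most $\kappa u\le1/k$.*

*(c) We have*
$$-o(1)\le F_i(X_n)-\sum_{v\in\mathcal V_i}Z_v\Phi_v\le\widetilde O(ms\sigma_0^q+\sigma_0).$$
*For $n\in\mathcal Z_s$, the lower bound is asserted only when $i=y_n$, and the upper bound only when $i\neq y_n$.*

*(d) If $n\in\mathcal Z_s$ and $i\ne y_n$, then $F_i(X_n)=o(1)$ and $\mathbf{logit}_i(X_n)=O(\epsilon_n/k)$.*

*Proof.* (a) By (A.3) and the hypothesis, the feature noise $\sum_{v'}\alpha_{p,v'}\langle w,v'\rangle$ lies between $-3\gamma k\sqrt{\sigma_0}$ and $O(\lambda^5\gamma k\sigma_0)$. Its absolute value is therefore $\widetilde O(\sigma_0^{3/2})$. The Gaussian term is given by (A.3), and $\beta\lambda\le\kappa$.

(b) There are at most $2C_p$ live patches, $O(s)$ other feature patches, and $P$ background patches. By (a), the sum is at most
$$O(\gamma)+\widetilde O(\gamma su)+O(\lambda^{5q})\gamma^qk^{q-1}Pu\le O\big(\lambda^c\varrho^{q-1}+k^{-1/2}+\lambda^{5q+c}/m\big)u\le\kappa u.$$

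(c) The neuron–patch pairs that are not live contribute between $0$ and
$$\widetilde O\big(ms\sigma_0^q+mP(\gamma k\sigma_0)^q\big)=\widetilde O(ms\sigma_0^q+\sigma_0^2).$$
For the $O(\lambda^2)$ live pairs, use (a) and $[z]^+-\varrho\le\phi(z)\le[z]^+$. The term $\beta^2J_{n,p}$ is $O(\kappa\sigma_0)$ for multi-view samples. For single-view samples it has the sign needed for the asserted bound.

(d) By (c), $F_i\le O(\Gamma\lambda)+o(1)=o(1)$. All outputs are nonnegative, so $\mathbf{logit}_i/\epsilon_n=e^{F_i}/\sum_{j\ne y_n}e^{F_j}=O(1/k)$. ∎

As in (c), we drop $\beta^2J_{n,p}$ whenever Hypothesis (b) or its sign allows. We also use that, for $a\ge\sigma_0$ and $0\le z\le O(1)$,

$$\phi'\big(za\pm O(\kappa\sigma_0)\big)=\phi'(za)\pm O(\kappa)\phi'(a).\tag{B.1}$$

Indeed, on $(-\infty,O(a)]$ the Lipschitz constant of $\phi'$ is $O(\phi'(a)/\min\{a,\varrho\})$.

### B.2 Consequences of the Induction Hypothesis

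#### B.2.1 Every Class Learns on Time

**Lemma B.2.** *For $t\ge t_i$ we have $\Lambda_i\ge\delta/2$.*

*Proof.* Suppose $\Lambda_i\le\delta$, and let $(r,v)$ be a contender with $a=a_v\ge\sigma_0$. Then $\Phi_i=O(\lambda^2\delta)=o(1)$. So $\mathbf{logit}_i=O(1/k)$ on all samples, except possibly single-view samples of label $i$, which can only raise $a$.

Among the samples with other labels, an $O(s/k)$ fraction contain $v$ and have $V_{n,v}=O(\phi'(a))$. The rest have $V_{n,v}\le\kappa u\le\kappa\phi'(a)$. By (A.2) and (B.1),

$$\dot a\ge\frac1N\sum_{n\in\mathcal Z_m:\,y_n=i}\ \sum_{p\in\mathcal P_v}z_p\phi'(z_pa)-O(\kappa/k)\phi'(a).$$

The first term is $\Omega(1/k)\phi'(a)$, since each of these samples has some $z_p\ge1/C_p$. It equals $S_{i,v}\phi'(a)$ when $a\le\varrho^2$.

Apply Lemma A.1(b) to the contender with finishing time $D_i$. As long as $\Lambda_i\le\delta$, this contender passes $\varrho^2$ by time $(1+O(\kappa))D_i$. It passes $\delta$ within a further time $O(k)\Pi(\varrho^2)=\widetilde O(k)$. Hence $\Lambda_i$ exceeds $\delta$ before $t_i$.

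Afterwards $\Lambda_i$ increases whenever it lies in $[\delta/2,\delta]$, and one step cannot cross this interval. ∎

#### B.2.2 The Single-View Budget

Let $\chi=\frac1N\sum_{n\in\mathcal Z_s}\epsilon_n$.

**Lemma B.3.** *Let $n\in\mathcal Z_s$. Every neuron of class $y_n$ has $J_{n,p}(t^*)\le\widetilde O(1)$ on its live patches, and $\frac1N\int\epsilon_n\le\widetilde O(\rho^{2-q})$. Consequently, for every $i$,*

$$\frac1N\sum_{n\in\mathcal Z_s:\,y_n=i}\int\epsilon_n\le\widetilde O(k\rho),\qquad\int\chi\le\widetilde O(k^2\rho/s).\tag{B.2}$$

*Proof.* Fix a contender $(r,v)$ of class $y_n$ and a patch $p\in\mathcal P_v(X_n)$. The sequence
$$\zeta=\frac{\rho\delta}{4C_p}+\beta^2J_{n,p}$$
is nondecreasing and starts above $\sigma_0$. Once $\zeta\ge\lambda^2$, Claim B.1(a,d) gives $F_{y_n}\ge\lambda^2-2$ and $\epsilon_n\le O(k)e^{-\lambda^2}\le1/H$. Such times add at most $1$ to $J_{n,p}$ and to $\frac1N\int\epsilon_n$. This proves the bound on $J_{n,p}$.

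Now choose $p$ with $z_p\ge\rho/C_p$. At times $t\ge T_0$ when $(r,v)$ is a leader, Lemma B.2 and Claim B.1(a) give $\langle w,x_{n,p}\rangle\ge\zeta$. Therefore
$$\dot\zeta\ge(\beta^2\epsilon_n/N)\,\phi'(\zeta).$$
Apply Lemma A.1(b) until $\zeta$ first reaches $\lambda^2$, taking $\theta=0$ at all other times. It shows that the leading times contribute $O(\beta^{-2})(\Pi(\zeta(0))+1)=\widetilde O(\rho^{2-q})$ to $\frac1N\int\epsilon_n$. Sum over the $O(\lambda^2)$ contenders, and add $O(T_0/N)\le1$ for the times before $T_0$.

Finally, (B.2) follows from Proposition A.2(a), $\rho^{2-q}\le k\rho$ and $N_s\rho^{2-q}\le k^2\rho/s$. ∎

#### B.2.3 The Weakest Class

Define the multi-view error $E_i$ of class $i$, the total $E=\sum_iE_i$, and the *drag* $\nu_i$ by

$$E_i=\frac1N\sum_{n\in\mathcal Z_m:\,y_n=i}\epsilon_n,\qquad\nu_i=\frac1N\sum_{n:\,y_n\ne i}\mathbf{logit}_i(X_n)\Big(0.4\cdot\mathbb 1[X_n\text{ has a feature in }\mathcal V_i]+\frac1k\Big).$$

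By (A.2) and Claim B.1(b), samples with other labels lower each contender of class $i$ at rate at most $\nu_i$.

**Lemma B.4** (weakest class). *Every $n\in\mathcal Z_m$ has $\epsilon_n\le\widetilde O(k^3)E_{y_n}$. If $\Phi_j\le\min_i\Phi_i+1$, then*

$$\max_iE_i\le\widetilde O(s)E_j\qquad\text{and}\qquad\nu_j\le\widetilde O(s/k)E+O(\chi/k).$$

*Proof.* For every label $y$ and pattern $\tau$, put

$$h_{y,\tau}=\min\big\{1,(k+e^{0.4\Phi_\tau})e^{-\Phi_y}\big\},\qquad R_y=\frac1k\sum_{\tau\text{ foreign to }y}\omega_\tau h_{y,\tau}.$$

A multi-view sample with label $y$ has $\epsilon_n=\Theta(\min\{1,\sum_{i\ne y}e^{F_i-F_y}\})$. Claim B.1(c) gives two bounds on this quantity.

- We have $\epsilon_n\le O(1)\sum_\tau h_{y,\tau}$, where $\tau$ runs over the foreign patterns in the sample. There is at least one such pattern, which accounts for the absent classes.
- If the sample is tight for $\tau$, then $\epsilon_n\ge\Omega(h_{y,\tau})$. Indeed, strengths are $O(\lambda)$, so $F_y\le\Phi_y+O(1)$ and the class of $\tau$ has output at least $0.4\Phi_\tau-O(1)$.

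Sum these bounds using Proposition A.2(a). Each sample contains $O(s)$ patterns, so

$$\Omega(E_y)\le R_y\le\widetilde O(s)E_y.\tag{B.3}$$

Since $\omega_\tau\ge s^2/k^2$, the first bound also gives $\epsilon_n\le O(k^3/s^2)R_y\le\widetilde O(k^3)E_y$.

Now let $j$ be as in the statement. A feature $v\in\mathcal M$ holds the entire strength of its class, so $\Phi_v\ge\Phi_j-1$. At least $k/2$ such features are foreign to any given $y$. Keeping only their terms in $R_y$ gives

$$R_y\ge\Omega(s/k)\,h_{y,\mathcal V_j}\qquad\text{for every }y.\tag{B.4}$$

For every $i$ and $\tau$ we have $h_{i,\tau}=O(h_{j,\tau})$. Only three patterns are not foreign to $j$. Hence
$$R_i\le O\big(R_j+\tfrac{s}{k^2}h_{j,\mathcal V_j}\big)=O(R_j),$$
and (B.3) yields $E_i\le\widetilde O(s)E_j$.

For $y\ne j$, there are $O(sN/k^2)$ multi-view samples of label $y$ with a feature in $\mathcal V_j$. Each has $\mathbf{logit}_j\le\min\{1,e^{F_j-F_y}\}=O(h_{y,\mathcal V_j})$. By (B.4) and (B.3), they contribute in total at most $O(1/k)\sum_yR_y\le\widetilde O(s/k)E$ to $\nu_j$. The other multi-view samples contribute at most $E/k$. The single-view samples contribute $O(\chi/k)$ by Claim B.1(d). ∎

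#### B.2.4 The Multi-View Budget

**Lemma B.5.** *We have $\int_{T_0}E\le\widetilde O(k)$, and $\int_{t_i}E_i\le\kappa B$ for every class $i$.*

*Proof.* Let $t\ge t_i$, and let $(r,v)$ be a leader of class $i$. Consider a multi-view sample of label $i$. By Lemma B.2, each patch in $\mathcal P_v$ with $z_p\ge0.1/C_p$ has $\phi'_{n,p}=1$. These patches have total weight at least $0.9$, so $V_{n,v}\ge0.9$. Therefore

$$\dot\Lambda_i\ge0.9E_i-\nu_i,\qquad\dot\Phi_i\ge0.9E_i-O(\lambda^2)\nu_i.\tag{B.5}$$

**Before $T_0$.** Among the samples with labels other than $i$, an $O(s/k)$ fraction have a feature in $\mathcal V_i$. On these, $\mathbf{logit}_i\le e^{F_i}/k=O((k^2\varrho)^{0.4}/k)$ by Hypothesis (d). On the rest, $\mathbf{logit}_i=O(1/k)$. Since $s\le k^{0.2}$,

$$\nu_i=O(\varrho^{0.4}/k),\qquad\frac1N\sum_{n:\,y_n\ne i}\mathbf{logit}_i(X_n)=O(1/k).\tag{B.6}$$

Integrating (B.5) gives $\int_{t_i}^{T_0}E_i\le O(\lambda+\varrho^{0.4}B)=o(\kappa B)$.

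**After $T_0$, all classes together.** We have $\sum_{i\ne y_n}\mathbf{logit}_i(X_n)=\epsilon_n$. Using Claim B.1(d) for the single-view samples, this gives
$$\sum_i\nu_i\le(0.4+1/k)E+O(s/k)\chi.$$
So $\sum_i\dot\Lambda_i\ge0.4E-O(s/k)\chi$. By (B.2), $\int_{T_0}E\le O(k\lambda)+\widetilde O(k\rho)=\widetilde O(k)$.

**After $T_0$, one class.** Let $\Phi_*=\min_j\Phi_j$. At time $t$, let $j$ be a class that attains the minimum at time $t+\eta$. Then $\dot\Phi_*\ge\dot\Phi_j$. Also $\Phi_j\le\Phi_*+1$ at time $t$, because steps are small. By (B.5) and Lemma B.4, every $i$ satisfies

$$\dot\Phi_*\ge\widetilde\Omega(1/s)E_i-\widetilde O(s/k)E-\widetilde O(1/k)\chi .$$

Integrate, using $0\le\Phi_*\le O(\lambda)$, the bound on $\int_{T_0}E$, and (B.2):

$$\int_{T_0}E_i\le\widetilde O(s)\big(1+s+k\rho/s\big)=\widetilde O(s^2+k\rho)=o(\kappa B).\qquad∎$$

### B.3 Putting All Together

We now verify Induction Hypothesis A.3 at time $t^*$.

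**Item (a), upper bound.** Let $(r,v)$ be any non-contender of class $i$, and write $a=a_v$. Samples with other labels can only lower $a$, and the patches carrying $v$ are not live. By Claim B.1 and (B.1), $\dot a\le\theta\phi'(\bar a)$ with

$$\theta=\frac1N\sum_{n:\,y_n=i}\epsilon_n\Big(\sum_{p\in\mathcal P_v(X_n)}z_p^q+O(\kappa)\Big).$$

Before $t_i$, the bound $\epsilon_n\le1$ gives $\theta\le S_{i,v}+O(\kappa/k)$. After $t_i$, Lemma B.5 and (B.2) give $\int_{t_i}\theta=O(\kappa B)$. Since the pair is not a contender,
$$S_{i,v}t_i\le\frac{1+\delta}{1+3\delta}\Pi(a(0))\le(1-\delta)\Pi(a(0)).$$
By Lemma A.1(a),

$$\Pi(a(t^*))\ge\delta\,\Pi(a(0))-O(\kappa B)\ge\Omega(B\lambda^{-q-1})>\Pi(\lambda^5\sigma_0).$$

The last step uses (A.1) and $5(q-2)\ge q+2$. Hence $a(t^*)<\lambda^5\sigma_0$.

**Item (a), lower bound.** While $a_v\le0$, every sample with $y_n\ne i$ has $V_{n,v}\le u$. So $a_v$ falls at rate at most $\frac uN\sum_{n:\,y_n\ne i}\mathbf{logit}_i(X_n)$. By (B.6), Claim B.1(d), Lemma B.5 and (B.2), this rate integrates to at most
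$$u\cdot O\Big(\frac{T_0}k+\int_{T_0}E+\frac1k\int\chi\Big)=\widetilde O(uk)=\widetilde O(\sigma_0).$$
Thus $a_v(t^*)\ge-\widetilde O(\sigma_0)\ge-\sqrt{\sigma_0}$.

**Item (b).** Let $n\in\mathcal Z_m$ have label $y$. We have $\int E_y\le O(t_y/k)+\kappa B=O(B)$, so Lemma B.4 gives
$$|J_{n,p}|\le\frac1N\int\epsilon_n\le\widetilde O(k^4/N)\le\sigma_0.$$
If $n\in\mathcal Z_s$ and $p$ is not live, then $\phi'_{n,p}=\widetilde O(u)$. By (B.2), $|J_{n,p}|\le\widetilde O(uk\rho)=\widetilde O(\rho\sigma_0)\le\sigma_0$.

**Item (c).** Let $v\in\mathcal V_i$. Only samples of label $i$ can raise $\Phi_v$, and they are of two kinds.

- *Samples with $Z_v\ge1$.* Whenever $\Phi_v\ge18\log H$, they have $F_i\ge18\log H-o(1)$, and $F_j\le16\log H+o(1)$ for $j\ne i$. So $\epsilon_n=O(k/H^2)$. Over all such times they add $O(\lambda^2k/H)=o(1)$ to $\Phi_v$.
- *Single-view samples with weak view $v$.* By Lemma B.3, over the whole run each adds at most $\sum_{p\in\mathcal P_v}z_pJ_{n,p}+\frac{\kappa u}N\int\epsilon_n=\widetilde O(\rho)$ to a contender. Together they add $\widetilde O(\rho N_s/k+\rho)=o(1)$.

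Starting from the last time at which $\Phi_v<18\log H$, we get $\Phi_v(t^*)\le18\log H+o(1)$.

**Item (d).** Suppose $t^*\le T_0$. Whenever $\Phi_i\ge\log(k^2\varrho)-1$, each multi-view sample of label $i$ has
$$\epsilon_n\le O\Big(\frac{k+s(k^2\varrho)^{0.4}}{k^2\varrho}\Big)=O\Big(\frac1{k\varrho}\Big).$$
At such times $\dot\Phi_i\le O(\lambda^2)\big(\frac1{k^2\varrho}+\frac{N_s}N\big)$. Over a period of length $T_0=O(k^2\varrho^{q-1})$, this adds $o(1)$. So $\Phi_i(t^*)\le\log(k^2\varrho)-1+o(1)$.

This closes the induction. The hypothesis, and all the estimates above, therefore hold up to time $H$. ∎

## C Single Model and Ensemble

### C.1 Proof of Theorem 1

**Training.** By Lemma B.5 and (B.2), $\int_{T_0}^H\sum_n\epsilon_n\le Nk^2$. Since $H\ge k^CN$, at some time $\sum_n\epsilon_n\le k^{-3}$. At that time
$$NL=-\sum_n\log(1-\epsilon_n)\le2k^{-3}.$$
All patches have norm $O(1)$, so $\nabla L$ is Lipschitz with constant $O(mP^2+P/\varrho)\le1/\eta$. Hence $L$ never increases. At time $H$ every $\epsilon_n\le2k^{-3}$, and every training margin is at least $2\lambda$.

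**Weights.** For $i\ne j$, take a training sample of label $i$ that is tight for $\mathcal V_j$. Its margin and Claim B.1(c) give

$$\Phi_i\ge0.4\Phi_j+2\lambda-O(1)\ge0.4\Phi_j+\lambda.\tag{C.1}$$

By Hypothesis (a) and (A.3), $\Psi_i=\Phi_i\pm o(1)$. Together with Hypothesis (c), this proves the inequalities for $\Psi_i$. The case $i=j$ follows from $\Phi_i\ge\lambda$.

If $v_{i,\ell}\in\mathcal M$, no contender uses $v_{i,3-\ell}$. Hypothesis (a) and (A.3) then give $\langle w_{i,r},v_{i,3-\ell}\rangle\le2\lambda^5\sigma_0$.

**Testing.** A fresh sample w.h.p. has at most $3s$ foreign features. By the norm bound in (A.3), w.h.p. it also has $|\langle w_{i,r},\xi_p\rangle|\le2\lambda\sigma_0$ for all $i,r,p$. The proof of Claim B.1(a,c) then applies with $J=0$. For every $i$ it gives

$$-o(1)\le F_i(X)-\sum_{v\in\mathcal V_i}Z_v\Phi_v\le\widetilde O(ms\sigma_0^q+\sigma_0).\tag{C.2}$$

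For a multi-view sample, (C.1) and (C.2) give margin at least $\lambda-o(1)$.

For a single-view sample, consider two disjoint cases. Each has probability $|\mathcal M|/(2k)=\frac12-o(1)$.

- *The strong view is in $\mathcal M$.* Then $F_y\ge\Phi_y-o(1)\ge\lambda-o(1)$, and all other outputs are $o(1)$.
- *The weak view is in $\mathcal M$.* Then the strong view has strength $0$, so $F_y\le\widetilde O(\rho+ms\sigma_0^q+\sigma_0)$. Except with probability $(1-s/k)^{k/2}\le e^{-s/2}$, the sample contains a foreign feature from $\mathcal M$, say of class $j$. The leader of class $j$ uses that feature. By Lemma B.2, $F_j\ge\phi(\Omega(\Gamma\delta))=\widetilde\Omega(1)$. By the choice of $C'$, the margin is at most $-\widetilde\Omega(1)$.

The test error is therefore $(\frac12\pm o(1))\mu\pm e^{-\Omega(\lambda^2)}=(\frac12\pm o(1))\mu$. ∎

### C.2 Proof of Theorem 2

By a union bound, Theorem 1 and (C.2) hold for all $K$ networks. Averaging preserves lower bounds on margins, which proves the first item.

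Condition on training data satisfying Proposition A.2(a). By Proposition D.1 below, each feature belongs to each network's winning set with probability at least $m^{-c_0}$, independently across networks. Take $C_0=c_0+1$, so that $Km^{-c_0}\ge m\ge\lambda^2$. By the Chernoff bound, w.h.p. every feature wins in at least a fraction $\frac12m^{-c_0}$ of the networks. In those networks its strength is at least $\lambda$, by (C.1).

Outputs are nonnegative. So on a single-view test sample, (C.2) gives

$$G_y\ge\tfrac13m^{-c_0}\lambda,\qquad G_j\le O(\Gamma\lambda)+k^{-\Omega(1)}=o(m^{-c_0}\lambda)\quad\text{for }j\ne y.$$

Since $m$ is polylogarithmic, the margin is $\widetilde\Omega(1)$. ∎

## D Simple Probability Lemmas

*Proof of Proposition A.2.* Part (a) follows from Chernoff bounds, using $s\ge\lambda^C$, $\omega_\tau N/k\ge k$, and closeness. Part (b) follows from Gaussian and chi-square tail bounds. Each part takes a union over $\mathsf{poly}(k)$ events.

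For (c), condition on the data and rescale so that $\sigma_0=1$. Let $Q$ be the standard Gaussian tail function. We use the Mills ratio bound $|Q'(x)|\le(1+x)Q(x)$ for $x\ge0$.

Choose $x$ with $mQ(x)=\lambda^2$, so that $2\le x\le O(\sqrt\lambda)$. Then $g_v\ge x$ except with probability at most $e^{-\lambda^2}$. Moreover,
$$Q((1-4\delta)x)\le e^{4\delta x(1+x)}Q(x)\le2Q(x).$$
So w.h.p. only $O(\lambda^2)$ neurons exceed $(1-4\delta)x$.

The density of $g_v$ at any $x\ge0$ is
$$m|Q'|(1-Q)^{m-1}\le(1+x)\,mQ(1-Q)^{m-1}\le1+x.$$
Let $v,v'$ be the views of one class. With probability $1-O(1/m)$ we have $0<g_{v'}\le2\sqrt{\log m}$. Given such a $g_{v'}$, the class has no winner only if the independent variable $g_v$ falls in an interval of length $O(\log^{-3/2}m)$. The density on that interval is $O(\sqrt{\log m})$.

Thus a class has no winner with probability $O(1/\log m)=o(1)$. The classes are independent, so w.h.p. $|\mathcal M|\ge(1-o(1))k$. ∎

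**Proposition D.1.** *There is a constant $c_0$ such that, given data satisfying Proposition A.2(a), every feature lies in $\mathcal M$ with probability at least $m^{-c_0}$.*

*Proof.* Rescale as above, and let $v,v'$ be the views of class $i$. With probability at least $\frac12$ we have $g_{v'}\le2\sqrt{\log m}$. Since $S_{i,v}/S_{i,v'}=\Theta(1)$, it then suffices that $g_v\ge A\sqrt{\log m}$ for a suitable constant $A$. This independent event has probability at least $Q(A\sqrt{\log m})=m^{-O(1)}$. ∎
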